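\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}

\begin{document}

\title{Per-Letter Redundancy of Laplace Predictors for Sources with Memory and Large or Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive code usually predicts the next letter by applying Laplace's rule, or a tree version of it, to the letters that have followed the current context. We bound the expected redundancy of this method at a single moment, with no averaging over time and no mixing assumption. For every stationary source and every context rule fixed in advance, it obeys the standard bound for the time-averaged redundancy, up to a constant factor. Hence every fixed add-constant rule attains the minimax order for stationary Markov chains with $k$ states, $3\le k\le\sqrt n/C$, where $n$ is the sample length. This answers a question of Han, Jana and Wu. For Laplace's rule on a tree of bounded degree, we determine the redundancy of every stationary Markov source of known order, at every moment, up to constant factors. Unknown alphabets and infinite alphabets with finite mean codeword length are also treated. An example shows that good behaviour on i.i.d.\ sources does not by itself imply such results.
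\end{abstract}

\section{Introduction}

Laplace's rule is the oldest method of prediction. If a letter $a$ of an alphabet $A$ has occurred $\nu(a)$ times among $t$ letters, the rule gives it the probability $(\nu(a)+1)/(t+|A|)$. The error of a predictor is measured by the expected Kullback--Leibler divergence between the true and the predicted distribution of the next letter. This is also the excess length of the corresponding code for that letter, and is called the per-letter redundancy. For i.i.d.\ sources, Laplace's rule has redundancy at most $(|A|-1)/(t+1)$ nats, which is the best possible order \cite{Kr,RA}.

Ryabko and Astola \cite{RA} adapted the rule to large, unknown and infinite alphabets. They placed the letters at the leaves of a tree and applied the rule at every vertex. For i.i.d.\ sources they showed that the redundancy tends to zero if the mean depth of a letter in a code tree is finite. Their motivation was that such predictors form the core of context codes like PPM \cite{CW}, where a separate copy of the core serves each context. They remarked that the results should carry over to Markov sources by standard methods.

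For the redundancy summed over time this is so. At a single moment there is an obstacle: the number of occurrences of a context depends on the letters that followed it. The difficulty is present even for finite alphabets. For stationary chains with two states and a sample of length $n$, the minimax redundancy has order $(\ln\ln n)/n$ \cite{FOPS}; see also \cite{HOP}. Han, Jana and Wu \cite{HJW} proved that for $k$ states, $3\le k\le\sqrt n/C$, the order is $(k^2/n)\ln(n/k^2)$. Their predictor averages Laplace's predictions over all suffixes of the sample, in the spirit of \cite{YB}. Their bounds for the plain rule require reversibility and a spectral gap. They left open whether the plain rule, or any add-constant rule, attains the minimax order in general \cite[Remark 1]{HJW}.

Other related work treats different criteria or sampling schemes. Oliveira \cite{Ol} studies adaptive estimates of transition probabilities in total variation. Bondaschi and Gastpar \cite{BG} study additive smoothing with independently restarted training sequences. Chen and Ma \cite{CM} obtain rates without mixing when the state to be continued is independent of the sample.

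This paper describes how the per-letter redundancy of a context code depends on its core. Theorem 1 bounds it for all stationary sources, all trees with finite degrees and all fixed context rules, and so answers the question of \cite{HJW}. Theorem 2 gives its exact order for each stationary Markov source when the degrees are bounded. Theorem 3 shows that a core may be almost as good as Laplace's rule on all i.i.d.\ sources and much worse on a fixed two-state chain. Theorems 4 and 5 concern unknown and infinite alphabets. We make no attempt to optimize constants, and we do not treat contexts selected from the data.

\section{Definitions and Preliminaries}

The alphabet $A$ is finite or countable. A source $p$ is a stationary process $(x_u)_{u\in\mathbb Z}$ with values in $A$. Ergodicity is not assumed. Logarithms are natural, $\ln^+=\max(\ln,0)$, and $D$ is the Kullback--Leibler divergence.

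Let $\Upsilon$ be a rooted tree whose leaves are the letters of $A$. Each internal vertex $\lambda$ has a finite number $\sigma(\lambda)\ge2$ of sons, and $A_\lambda$ is the nonempty set of letters below $\lambda$. For finite $A$, the \emph{flat tree} consists of the root and $|A|$ leaves.

A \emph{context rule} of depth $m\ge0$ is a function $f$ on $A^m$. The context at time $u$ is $s_u=f(x_{u-m}\ldots x_{u-1})$. The \emph{full rule} of depth $m$ is the identity.

A \emph{cell} is a pair $z=(s,\lambda)$ of a context and an internal vertex. It is \emph{visited} at time $u$ if $s_u=s$ and $x_u\in A_\lambda$. The \emph{label} of the visit is the son $\mu$ of $\lambda$ with $x_u\in A_\mu$. Let $\pi_z$ be the probability of a visit at a given time, and let $\theta_z$ be the law of the label given a visit. Sums over cells are taken over those with $\pi_z>0$.

The predictor sees $x_{1-m}\ldots x_t$, where $t\ge1$, and keeps the counters
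\[
\nu^t(s,\lambda)=\#\{1\le u\le t:\ s_u=s,\ x_u\in A_\lambda\}.
\]
For $\beta>0$, the scheme of \cite{RA} applied in the context $s=s_{t+1}$ gives
\begin{equation}\label{pred}
P_\beta(a)=\prod_{\lambda\to\mu}\frac{\nu^t(s,\mu)+\beta}{\nu^t(s,\lambda)+\beta\sigma(\lambda)},
\end{equation}
where the product runs over the edges from the root to $a$. Laplace's rule is $\beta=1$. On an infinite tree the sum of these weights may be less than one, and we do not renormalize them. The \emph{per-letter redundancy} is
\[
r^t(p\|P_\beta)=\E\,D\big(p(\cdot\,|\,x_{1-m}\ldots x_t)\,\|\,P_\beta\big).
\]

Let $p_u$ be the law of $x_u$ given the whole past. The \emph{bias} of the context rule is
\[
b=\E\,D\big(p_1\,\|\,p(\cdot\,|\,s_1)\big).
\]
It vanishes when the context determines the law of the next letter. In particular, it vanishes for a Markov source of order at most $m$ and the full rule of depth $m$.

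The logarithm of the number of types of words of length $n$ over $\sigma$ letters is
\[
\Lambda_\sigma(n)=\ln\binom{n+\sigma-1}{\sigma-1}=\sum_{i=1}^{\sigma-1}\ln(1+n/i).
\]
The last expression is concave in real $n\ge0$, and
\begin{equation}\label{Lup}
\Lambda_\sigma(n)\le(\sigma-1)\min\Big\{\ln(1+n),\ \ln\Big(e+\frac{en}{\sigma-1}\Big)\Big\}.
\end{equation}
Laplace's rule gives all types the same probability. Therefore its total loss on a word of length $n$ exceeds that of any fixed distribution by at most $\Lambda_\sigma(n)$.

\section{Stationary sources}

We begin with an example of the obstacle. Consider the binary chain in which $0$ is followed by $0$ or $1$ with equal probabilities, and $1$ is always followed by $0$. Take the full rule of depth one. In the word $x_0\ldots x_6=0100100$, the context $0$ has been used $n=4$ times and followed by $1$ in $\nu=2$ cases. Laplace's rule predicts $1$ with probability $3/6$.

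For every word of this chain that begins and ends with $0$, we have $n+\nu=t$. The size of the sample thus determines its frequencies. The i.i.d.\ bound cannot be applied conditionally on that size. Nevertheless the following holds.

\medskip
\textbf{Theorem 1.} \emph{For each $\beta>0$ there is a constant $C_\beta$ such that, for every stationary source, every tree, every context rule and every $t\ge1$,}
\begin{equation}\label{main}
r^t(p\|P_\beta)\le C_\beta\Big(b+\frac1t\sum_{(s,\lambda)}\E\,\Lambda_{\sigma(\lambda)}\big(\nu^t(s,\lambda)\big)\Big).
\end{equation}

All theorems are proved in the Appendix.

\medskip
\textbf{Comment.} The expression in parentheses is the standard bound on the redundancy of $P_1$ averaged over the first $t$ moments. The theorem says that the redundancy at a single moment never exceeds this bound by more than a constant factor. By concavity, each counter in (\ref{main}) may be replaced by its mean $t\pi_{(s,\lambda)}$.

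\medskip
\textbf{Corollary 1.} \emph{Let $p$ be a stationary Markov source of order at most $m$ on $k\ge2$ letters. With the flat tree and the full rule of depth $m$,}
\[
r^t(p\|P_\beta)\le C'_\beta\,\frac{k^{m+1}}{t}\,\ln\Big(2+\frac{t}{k^{m+1}}\Big),
\]
\emph{where $C'_\beta$ depends only on $\beta$.}

\medskip
Indeed, $b=0$, the sum in (\ref{main}) is at most $k^m\Lambda_k(t/k^m)$, and (\ref{Lup}) applies.

Let $n=t+m$. By \cite[Theorems 1 and 5]{HJW}, the minimax redundancy has order $(k^{m+1}/n)\ln(n/k^{m+1})$ in two ranges: $m=1$ and $3\le k\le\sqrt n/C$; and fixed $m\ge2$ and $2\le k\le n^{1/(m+1)}/C_m$. Thus every fixed add-constant rule has the minimax order in both ranges. The case $m=1$, $k=2$ is not included.

\section{The exact order for Markov sources}

For a Markov source more can be said. Let $U_\lambda$ be the uniform distribution on the sons of $\lambda$, and put
\[
j^t(s,\lambda)=
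\begin{cases}
1/\nu^t(s,\lambda),&\nu^t(s,\lambda)\ge1,\\
D(\theta_{(s,\lambda)}\|U_\lambda),&\nu^t(s,\lambda)=0.
\end{cases}
\]
In the next theorem the sums run over the internal vertices on the path to $x_{t+1}$.

\medskip
\textbf{Theorem 2.} \emph{Let $p$ be a stationary Markov source of order at most $m$, and use the full rule of depth $m$.}

\emph{(a) There is an absolute constant $C$ such that, for every tree and every $t\ge1$,}
\[
r^t(p\|P_1)\le C\,\E\sum_{\lambda}\frac{\sigma(\lambda)-1}{\nu^t(s_{t+1},\lambda)+1}.
\]

\emph{(b) If every vertex has at most $Q$ sons, then for every $t\ge1$}
\[
c_Q\,\E\sum_{\lambda}j^t(s_{t+1},\lambda)\ \le\ r^t(p\|P_1)\ \le\ C_Q\,\E\sum_{\lambda}j^t(s_{t+1},\lambda),
\]
\emph{where the positive constants depend only on $Q$.}

\medskip
\textbf{Comment.} For bounded degrees, $j^t$ has the order of the i.i.d.\ redundancy of Laplace's rule on a sample of size $\nu^t$. So the redundancy has the order it would have if the sample size in each cell were independent of the labels.

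The proof also shows where the logarithm in Corollary 1 comes from. Let $e_z(u)$ be the probability that the cell $z$ is visited at a given time and that its previous visit was more than $u$ steps earlier. Let $G_z$ be the conditional mean of $\nu^t(z)+1$, given a visit at time $t+1$.

\medskip
\textbf{Corollary 2.} \emph{Under the assumptions of Theorem 2(b), with constants depending only on $Q$,}
\begin{align*}
r^t(p\|P_1)&\le C_Q\sum_z\Big(\min\Big\{\pi_z,\frac1{t+1}\Big\}+e_z(t/2)\ln G_z\Big),\\
r^t(p\|P_1)&\ge c_Q\sum_z e_z(t)\ln^+(c_QG_z).
\end{align*}

The first term of the upper bound has the form of the i.i.d.\ bound of \cite{RA}. The second is the price of memory. It comes from cells that are used repeatedly after an absence of order $t$.

These results depend on the form of the core, and not only on its i.i.d.\ redundancy.

\medskip
\textbf{Theorem 3.} \emph{Let $\delta_n\in(0,1/8]$ be nonincreasing, with $\sqrt n\,\delta_n\to\infty$. There is a binary predictor $\gamma$, depending only on the letter counts, with the following properties.}

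\emph{(a) Uniformly over i.i.d.\ sources, its redundancy after $n$ letters exceeds that of Laplace's rule by at most $O(\delta_n^2/\sqrt n)$.}

\emph{(b) If $\gamma$ is used in each context of the two-state chain of Section 3, the resulting redundancy satisfies $\limsup_t r^t/\delta_t^2>0$.}

\medskip
With $\delta_n=1/8$, the core is uniformly consistent and the context code is inconsistent. With $\delta_n=n^{-1/3}/8$, the core loses only $o(1/n)$ to Laplace's rule, while the context code has redundancy at least of order $t^{-2/3}$ infinitely often.

\section{Unknown and infinite alphabets}

Suppose first that only $k_s<\infty$ letters can follow the context $s$, and that neither these letters nor $k_s$ are known. Fix a positive distribution $w$ on $A$. Suppose that the current context has been used $\nu$ times, that the letter $a$ has followed it $\nu_a$ times, and that $d$ different letters have followed it. The \emph{escape predictor} $\eta$ gives each of these $d$ letters the probability $(\nu_a+1)/(\nu+d+1)$. It divides the remaining mass among the other letters in proportion to $w$. For finite $A$ and uniform $w$, this is the escape predictor of \cite{RA}, used in each context.

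\medskip
\textbf{Theorem 4.} \emph{There is an absolute constant $C$ such that, for every stationary source and every context rule with all $k_s$ finite,}
\[
r^t(p\|\eta)\le C\Big(b+\frac1t\sum_s\E\,\Lambda_{k_s+1}(\nu^t(s))\Big)+\frac1t\sum_{s,a}\PP\{\nu^t(s,a)\ge1\}\ln\frac1{w(a)}.
\]
\emph{Here $\nu^t(s,a)$ counts the letter $a$ after the context $s$, and $\nu^t(s)=\sum_a\nu^t(s,a)$.}

\medskip
Thus each context is charged for its true alphabet and one extra letter. In addition, each transition that occurs is charged once for the name of its letter.

Now let $A=\{a_1,a_2,\ldots\}$ be infinite, and let $c$ be a prefix code for $A$ over a finite code alphabet. Let $\Upsilon$ be its tree, with vertices that have a single son contracted. Let $f_m$ be the context rule that records the last $m$ letters, with all $a_i$, $i>m$, merged into one symbol.

\medskip
\textbf{Theorem 5.} \emph{Let $\beta>0$, and let $p$ be a stationary source with $\E|c(x_1)|<\infty$.}

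\emph{(a) If $p$ is Markov of order at most $m$, then $r^t(p\|P_\beta)\to0$ for the full rule of depth $m$.}

\emph{(b) Let $m(n)\to\infty$ and $(m(n)+1)^{m(n)}=o(n)$. For a word of length $n$, use $P_\beta$ with the rule $f_{m(n)}$ and $t=n-m(n)$. Then the per-letter redundancy tends to zero as $n\to\infty$.}

\medskip
\textbf{Comment.} Some restriction on the source is necessary for infinite alphabets \cite{Ki,MYA}. Predictors with vanishing expected redundancy can be built from universal codes, as was done for finite alphabets in \cite{MYA}. The point of Theorem 5 is that plain counts suffice. There is no conflict with the impossibility theorem for stationary sources recalled in \cite{RA}. That theorem holds for the random divergence along a trajectory, not for its expectation; see \cite{MYA}.

\section{Appendix}

Put $\varphi(x,y)=x\ln(x/y)-x+y$. Then $(\sqrt x-\sqrt y)^2\le\varphi(x,y)\le(x-y)^2/y$. For probability vectors,
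\[
h^2(p,q):=\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2\le\sum_a\varphi(p(a),q(a))=D(p\|q).
\]
Considering the cases $x\le2y$ and $x>2y$, one checks that
\begin{equation}\label{hel}
\frac16\min\Big\{\frac{(x-y)^2}{y},|x-y|\Big\}\le(\sqrt x-\sqrt y)^2\le\min\Big\{\frac{(x-y)^2}{y},|x-y|\Big\}.
\end{equation}
For integers $n\ge0$ we also have $\Lambda_\sigma(n)=\sum_{j<n}\ln\frac{j+\sigma}{j+1}$. The two sums for $\Lambda_\sigma(n)$ show that it is at least each of
\begin{equation}\label{Llow}
\ln(n+1),\quad(\sigma-1)\ln\Big(1+\frac n{\sigma-1}\Big),\quad\sum_{j<n}\frac{\sigma-1}{j+\sigma},\quad\min(n,\sigma-1)\ln2.
\end{equation}
The sign $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ denotes such inequalities in both directions.

\medskip
\emph{Reduction to one cell.} For a cell $z=(s,\lambda)$, let $I_u$ be the indicator of a visit at time $u$. Let $p_u^z$ be the law of the label given the past and $I_u=1$. Let $q^z_u$ be the factor of (\ref{pred}) at $\lambda$, computed from the visits during $[u-t,u-1]$. Put
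\[
\rho_z=\E\,I_{t+1}D(p^z_{t+1}\|q^z_{t+1}),\qquad b_z=\E\,I_1D(p^z_1\|\theta_z).
\]
Convexity of the divergence and the chain rule along the tree give
\begin{equation}\label{chain}
r^t(p\|P_\beta)\le\E\,D(p_{t+1}\|P_\beta)=\sum_z\rho_z,\qquad b=\sum_zb_z.
\end{equation}
For an infinite tree, the chain rule follows by cutting the tree at a finite depth and using the convergence of divergence along increasing partitions. Under the assumptions of Theorem 2, the inequality in (\ref{chain}) is an equality and $p^z_u=\theta_z$.

\bigskip
\emph{Proof of Theorems 1 and 4.} We need four lemmas. The first is a variant of the known comparison between divergence and Hellinger distance under a bounded ratio \cite{BM}.

\medskip
\textbf{Lemma 1.} \emph{For $\kappa\ge1$, $x,g\ge0$ and $y>0$,}
\[
\varphi(x,y)\le(10+4\ln\kappa)\big(\varphi(x,g)+(\sqrt x-\sqrt y)^2\big)+x\ln^+\frac g{\kappa y}.
\]

\emph{Proof.} Let $y'=\max(y,g/\kappa)$. Then $\varphi(x,y)\le\varphi(x,y')+x\ln^+(g/\kappa y)$. If $x\le4y'$, then
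\[
\varphi(x,y')\le(x-y')^2/y'\le9(\sqrt x-\sqrt{y'})^2.
\]
If $x>4y'$, then $x\le4(\sqrt x-\sqrt{y'})^2$, and so
\[
\varphi(x,y')\le\varphi(x,g)+x\ln\kappa+y'\le\varphi(x,g)+(4\ln\kappa+1)(\sqrt x-\sqrt{y'})^2.
\]
Finally, $y'$ lies between $y$ and $g$. Hence $(\sqrt x-\sqrt{y'})^2\le(\sqrt x-\sqrt y)^2+\varphi(x,g)$. \hfill$\square$

\medskip
Fix a distribution $\theta$ on $\sigma\ge2$ labels and write $\Lambda=\Lambda_\sigma$. We consider only words whose labels have positive probability. For a word of length $n'$, let $v_a(l)$ be the number of labels $a$ among its last $l$ labels. Define
\[
K=\max_{0\le l\le n'}\sum_a\varphi(v_a(l),l\theta_a),\qquad\Delta=\sum_a\theta_ad_a.
\]
Here $d_a$ is the largest number $M\le n'$ of the form $2^i\sigma$, $i\ge0$, such that $v_a(M)\le\theta_aM/4$. If there is no such number, $d_a=0$. Both $K$ and $\Delta$ vanish for the empty word.

\medskip
\textbf{Lemma 2.} \emph{For a word of $n'\ge1$ independent labels with law $\theta$,}
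\[
\E\exp(K/2+\Delta/8)\le e^{3\Lambda(n')}.
\]

\emph{Proof.} The sum in the definition of $K$ equals $lD(v(l)/l\,\|\,\theta)$. Each type of length $l$ has probability at most the exponential of minus this quantity. Hence $\E e^K\le n'e^{\Lambda(n')}\le e^{2\Lambda(n')}$.

Fix a possible value $d$ of the vector $(d_a)$, and let $\delta=\sum_a\theta_ad_a$. The variable $\sum_av_a(d_a)$ is a sum of independent indicators, one for each position, and its mean is $\delta$. If the value $d$ occurs, this variable is at most $\delta/4$. By Chernoff's bound, this has probability at most $e^{-9\delta/32}\le e^{-\delta/4}$. So $\E e^{\Delta/4}$ is at most the number of possible vectors $d$. That number is $1$ if $n'<\sigma$. Otherwise, by (\ref{Llow}), it is at most
\[
(2+\log_2(n'/\sigma))^\sigma\le(1+n'/\sigma)^{2\sigma}\le e^{4\Lambda(n')}.
\]
The Cauchy--Schwarz inequality completes the proof. \hfill$\square$

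\medskip
Let $B\ge1$ and $0<w_a\le1$. We consider any rule that turns label counts $(\nu_a)$, with sum $\nu$, into a probability vector $q$ such that
\begin{equation}\label{rule}
q(a)\ge\frac{\nu_a+w_a}{\nu+B\sigma}\qquad\text{whenever }\theta_a>0.
\end{equation}
In Lemmas 3 and 4, the implied constants depend only on $B$.

Take an \emph{old} word of length $n'$, with statistics $K$ and $\Delta$, and a \emph{new} word $y_1\ldots y_n$. Take integers $n'\ge l_0\ge l_1\ge\dots\ge l_{n-1}\ge0$. For $0\le j<n$, let $q_j$ be the output of the rule on the last $l_j$ old labels together with the first $j$ new labels. Let $q_j^\circ$ be Laplace's prediction from the first $j$ new labels alone, and put $g_j=\min(\theta,q_j^\circ)$. Finally, let $\Omega$ be the sum of $\ln(1/w_a)$ over the distinct labels of the new word.

\medskip
\textbf{Lemma 3.} \emph{For all such words and integers,}
\begin{align}
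\sum_{j<n}h^2(\theta,q_j)&\lesssim\sum_{j<n}h^2(\theta,q^\circ_j)+\Lambda(n)+K,\label{A}\\
\sum_{j<n}\ln^+\frac{g_j(y_{j+1})}{32B\,q_j(y_{j+1})}&\le\Delta+\Omega.\label{B}
\end{align}

\emph{Proof.} For a real vector $\xi$ and $M>0$, put
\[
\chi_M(\xi)=\sum_a\min\Big\{\frac{\xi_a^2}{M\theta_a},|\xi_a|\Big\},
\]
where a term with $\theta_a=0$ is $|\xi_a|$. This function is nonincreasing in $M$ and is at most $\|\xi\|_1$. Its square root is subadditive, because $x\mapsto\min(x/\sqrt{M\theta_a},\sqrt x)$ is increasing, concave and zero at zero.

Let $Z(l)=v(l)-l\theta$ be the centred count vector of the last $l$ old labels. Let $Z'(j)$ be that of the first $j$ new labels. By (\ref{hel}),
\begin{equation}\label{chiK}
\chi_M(Z(l))\le6K\qquad\text{for }M\ge l.
\end{equation}
Put $M_j=l_j+j+B\sigma$. By (\ref{rule}), the vector $M_jq_j$ is the count vector plus a nonnegative vector of mass $B\sigma$. Therefore
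\begin{align*}
\|M_j(q_j-\theta)-Z(l_j)-Z'(j)\|_1&\le2B\sigma,\\
\|(j+\sigma)(q_j^\circ-\theta)-Z'(j)\|_1&\le2\sigma.
\end{align*}
Since $M_j\ge j+\sigma$, subadditivity and both sides of (\ref{hel}) give
\[
h^2(\theta,q_j)\lesssim h^2(\theta,q_j^\circ)+\frac\sigma{j+\sigma}+\frac{\chi_{M_j}(Z(l_j))}{M_j}.
\]
The middle terms sum to at most $2\Lambda(n)$. We show that the last terms sum to at most $27K$.

Let $j_0$ be the first $j$ with $j\ge l_j$, or $n$ if there is none. For $j<j_0$ we have $M_j\ge l_{j_0-1}\ge j_0$. By (\ref{chiK}), these indices contribute at most $6K$.

Suppose $j_0<n$ and put $\ell=l_{j_0}$. We may assume $\ell\ge1$, since otherwise the remaining terms vanish. For $j\ge j_0$ we have $l_j\le\ell\le j$ and $M_j\ge j+1$. For each such $j$, split the labels into two groups.

The labels with $|Z_a(l_j)|\le2\ell\theta_a$ contribute at most
\[
\frac{2\ell}{M_j^2}\,\chi_\ell(Z(l_j))\le\frac{12K\ell}{(j+1)^2}.
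\]
The sum of this over $j\ge\ell$ is at most $12K$.

For any other label, $Z_a(l_j)$ is positive and at most $v:=v_a(\ell)$, and so $v>2\ell\theta_a$. The contribution of this label, over all $j$ for which it is in the second group, is at most
\[
\int_\ell^\infty\min\Big\{\frac{v^2}{x^2\theta_a},\frac vx\Big\}dx=v\ln\frac v{\ell\theta_a}+v\le9\varphi(v,\ell\theta_a).
\]
The last step uses $8\ln x+9/x\ge10$ for $x\ge2$. Summing over labels gives at most $9K$. This proves (\ref{A}).

For (\ref{B}), let $y_{j+1}$ be the $i$-th occurrence of $a$ in the new word. Let $\nu_a$ be the count used by $q_j$. Then $\nu_a+1\ge i$ and $q_j^\circ(a)=i/(j+\sigma)$. Put $\omega=w_a$ if $i=1$, and $\omega=1$ otherwise. By (\ref{rule}),
\[
q_j(a)\ge\frac{\omega(\nu_a+1)}{4B\max(l_j,j+\sigma)}.
\]
So the $j$-th term of (\ref{B}) is at most
\[
\ln\frac1\omega+\ln^+\frac{g_j(a)\max(l_j,j+\sigma)}{8(\nu_a+1)}.
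\]
The first summands add up to $\Omega$. The second summand vanishes if $l_j\le j+\sigma$, because $g_j\le q_j^\circ$. If it is positive, then $l_j>j+\sigma$ and $\nu_a<\theta_al_j/8$. In that case choose $M$ of the form $2^k\sigma$ in $(l_j/2,l_j]$. We have $v_a(M)\le\nu_a<\theta_aM/4$, so $l_j<2d_a$. Thus the second summand is always at most $\ln^+(\theta_ad_a/i)$. Since $\sum_{i\ge1}\ln^+(x/i)\le x$, we obtain (\ref{B}). \hfill$\square$

\medskip
\textbf{Lemma 4.} \emph{Let a cell $z$ of a stationary source have $\sigma$ labels and use a rule satisfying (\ref{rule}) with $\theta=\theta_z$. Let $n$ and $\Omega$ refer to the word of its labels during $[1,t]$. Then}
\[
t\rho_z\le C_B\big(tb_z+\E\Lambda(n)\big)+\E\Omega.
\]

\emph{Proof.} Let the old word consist of the labels during $[1-t,0]$, and the new word of those during $[1,t]$. Their lengths $n'$ and $n$ have the same law. By stationarity,
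\[
t\rho_z=\E\sum_{u=1}^tI_uD(p_u^z\|q_u^z).
\]
For $1\le u\le t$, the window $[u-t,u-1]$ contains all earlier new visits and a final part of the old word. This part shrinks as $u$ grows. So Lemma 3 applies to every trajectory. Write $p_{(j)}$ for $p_u^z$ at the $(j+1)$-th new visit.

We have $\E\sum_jD(p_{(j)}\|\theta)=tb_z$. The bound on the total loss of Laplace's rule gives
\[
\E\sum_jD(p_{(j)}\|q_j^\circ)=tb_z+\E\sum_j\ln\frac{\theta(y_{j+1})}{q_j^\circ(y_{j+1})}\le tb_z+\E\Lambda(n).
\]
Apply Lemma 1 to each label, with $x=p_{(j)}(a)$, $y=q_j(a)$, $g=g_j(a)$ and $\kappa=32B$. (A label with $\theta_a=0$ has $x=0$ almost surely and contributes just $(\sqrt x-\sqrt y)^2$.) Use the inequalities
\begin{align*}
\textstyle\sum_a\varphi(p_{(j)}(a),g_j(a))&\le D(p_{(j)}\|\theta)+D(p_{(j)}\|q_j^\circ),\\
h^2(p_{(j)},q_j)&\le2D(p_{(j)}\|\theta)+2h^2(\theta,q_j),\\
h^2(\theta,q_j^\circ)&\le2D(p_{(j)}\|\theta)+2D(p_{(j)}\|q_j^\circ).
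\end{align*}
The last term of Lemma 1, summed over labels, is the conditional mean of the $j$-th term of (\ref{B}). Hence Lemma 3 gives
\begin{equation}\label{almost}
t\rho_z\le C_B\big(tb_z+\E\Lambda(n)+\E K+\E\Delta\big)+\E\Omega.
\end{equation}

It remains to bound $\E K$ and $\E\Delta$. We do this by a change of measure. Extend the old word on the right to a word $Y_1\ldots Y_t$, using independent labels with law $\theta$. Let $\mathcal L$ be the law of this word given $n'\ge1$.

Just before $Y_i$ is revealed, the earlier labels are known, and so is whether $n'\ge1$. Given everything known at that point, $Y_i$ has law $p_u^z$ if it comes from a visit at time $u$. It has law $\theta$ if it belongs to the extension. The chain rule and convexity therefore give
\[
\PP\{n'\ge1\}\,D(\mathcal L\|\theta^{\otimes t})\le\E\sum_{u=1-t}^0I_uD(p_u^z\|\theta)=tb_z.
\]
Let $K_i$ and $\Delta_i$ be the statistics of $Y_1\ldots Y_i$, and put
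\[
\Psi=\sum_{i=1}^t\frac{\exp(K_i/2+\Delta_i/8-3\Lambda(i))}{i(i+1)}.
\]
By Lemma 2, the mean of $\Psi$ under $\theta^{\otimes t}$ is at most $1$. The Donsker--Varadhan inequality then gives $\E_{\mathcal L}\ln\Psi\le D(\mathcal L\|\theta^{\otimes t})$. Keeping only the term $i=n'$ gives $\ln\Psi\ge K/2+\Delta/8-5\Lambda(n')$. Consequently
\[
\E(K/2+\Delta/8)\le tb_z+5\,\E\Lambda(n').
\]
Substitution in (\ref{almost}) proves the lemma. \hfill$\square$

\medskip
The add-$\beta$ rule satisfies (\ref{rule}) with $B=\max(\beta,1)$ and $w_a=\min(\beta,1)$. The new word has at most $\min(n,\sigma)\le3\Lambda(n)$ distinct labels, so $\Omega\le3\Lambda(n)\ln^+(1/\beta)$. Summing Lemma 4 over the cells and using (\ref{chain}) proves Theorem 1.

For Theorem 4, take one cell for each context $s$. Its labels are the $k_s$ possible letters and one extra label of probability zero, which receives all the remaining mass of $\eta$. Since $d\le k_s$, condition (\ref{rule}) holds with $\sigma=k_s+1$, $B=1$ and $w_a=w(a)$. Summing Lemma 4 over the contexts proves Theorem 4. \hfill$\square$

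\bigskip
\emph{Proof of Theorem 2 and Corollary 2.} We use the classical decomposition of a chain into excursions. Fix a cell $z$ and condition on a visit at time $u_0=t+1$. Let $u_1>u_2>\cdots$ be the earlier visits. Let $Y_i$ be the label at $u_i$, and put $L_i=u_{i-1}-u_i$.

Given a visit, let $F(y,l)$ be the probability that its label is $y$ and that the next visit comes $l$ steps later. By Poincar\'e's recurrence theorem, $F$ is a probability distribution with first marginal $\theta_z$. By stationarity and the Markov property, the probability of a visit at $t+1$ together with given values $(y_i,l_i)$, $i\le n$, is $\pi_z\prod_{i\le n}F(y_i,l_i)$. So the pairs $(Y_i,L_i)$ are i.i.d., although $Y_i$ and $L_i$ may be dependent.

Put $S_n=L_1+\dots+L_n$. The counter of the cell is $N=\max\{n:S_n\le t\}$. Let $D_n$ be the divergence from $\theta=\theta_z$ to Laplace's prediction based on $Y_1,\ldots,Y_n$. Then $\rho_z=\pi_z\E D_N$. By (\ref{chain}), Theorem 2 follows from the next lemma.

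\medskip
\textbf{Lemma 5.} \emph{Let $(Y_i,L_i)$ be i.i.d.\ pairs, where $Y_i$ has law $\theta$ on $\sigma\ge2$ labels and $L_i$ is a positive integer. Put $W=\E(N+1)^{-1}$ and $\varepsilon=\PP\{N=0\}$. Then $\E D_N\le C\sigma W$ with an absolute constant $C$. Moreover, with constants depending only on $\sigma$,}
\begin{equation}\label{two}
\E D_N\asymp\varepsilon D_0+\E[1/N;\,N\ge1].
\end{equation}

\emph{Proof. Step 1: the upper bound.} In this step the constants are absolute. Place the pairs at the points of an independent Poisson process of rate one. Let $\tau$ be the time of the $(N+1)$-th point, that is, the time at which the sum of the $L_i$ first exceeds $t$. Let $\nu_a$ count the label $a$ among the first $N+1$ points, and let $n_a$ count it among the first $N$.

Multiply the intensity of the points with label $a$ by a factor $\varrho>0$. The likelihood ratio at the stopping time $\tau$ is $\varrho^{\nu_a}e^{-(\varrho-1)\theta_a\tau}$. The new process is a thinning of the original one speeded up by the factor $\max(\varrho,1)$, and deleting points can only delay $\tau$. Therefore
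\begin{equation}\label{tilt}
\E\big[\varrho^{\nu_a}e^{-(\varrho-1)\theta_a\tau};\,\tau\le x\big]\le\PP\{\tau\le\max(\varrho,1)x\}.
\end{equation}
Let $x\in\{2,4,8,\ldots\}$, and put $\alpha=(1+\theta_ax)^{-1/2}$ and $\xi=\alpha(\nu_a-\theta_a\tau)$. Apply (\ref{tilt}) with $\varrho=e^{\pm\alpha}$. Since $e^{\pm\alpha}-1\le\pm\alpha+\alpha^2$ and $\alpha^2\theta_ax\le1$, we get
\begin{equation}\label{expm}
\E[e^{|\xi|};\,\tau\le x]\le2e\,\PP\{\tau\le ex\}.
\end{equation}

Put $\mu_a=(1+\tau)\theta_a$. Normalizing the second argument can only decrease a sum of values of $\varphi$ whose first arguments add up to one. Hence
\[
D_N\le\frac1{1+\tau}\sum_a\varphi(\mu_a,n_a+1).
\]
Let $\zeta=|n_a+1-\mu_a|/\sqrt{1+\mu_a}$. On the event $x/2<1+\tau\le x$ we have $\zeta\le\sqrt2|\xi|+1$. If $n_a+1\ge\mu_a/2$, then $1+\mu_a\le3(n_a+1)$. Otherwise $\mu_a>2$ and $1+\mu_a\le9\zeta^2$. So on this event
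\[
\varphi(\mu_a,n_a+1)\le\zeta^2\,\frac{1+\mu_a}{n_a+1}\le3\zeta^2+9\zeta^4\lesssim e^{|\xi|}.
\]
Summing over $a$ and $x$, and using (\ref{expm}), we obtain
\[
\E D_N\lesssim\sigma\sum_x\frac{\PP\{\tau\le ex\}}x\lesssim\sigma\,\E\frac1{1+\tau}.
\]
Given $N$, the time $\tau$ has the gamma distribution with shape $N+1$. The conditional mean of $1/(1+\tau)$ is thus at most $\min(1,1/N)\le2/(N+1)$. This proves the first assertion.

From now on constants may depend on $\sigma$. For $x\ge0$, let $T_x=\min\{n:S_n>x\}$ and $G(x)=\E T_x$. For $x<0$ put $G(x)=1$. Write $T=T_t=N+1$ and $G=G(t)$. The function $G(x)$ is nondecreasing, and it is subadditive on $x\ge0$. Splitting the sum into blocks gives $\PP\{T_x>kn\}\le\PP\{T_x>n\}^k$. Hence
\begin{equation}\label{ren}
\PP\{T_x\le n\}\le n/G(x),\qquad\E T^2\lesssim G^2.
\end{equation}

\emph{Step 2: the typical sample size.} We show that, for some $c\in(0,1)$,
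\begin{equation}\label{anti}
\PP\{N=0\ \text{or}\ D_N\ge c/G\}\ge c.
\end{equation}
Let $a$ be a label of smallest probability $\vartheta\le1/\sigma$, and let $q=(n_a+1)/(N+\sigma)$. Then $D_N\ge(\sqrt q-\sqrt\vartheta)^2$.

Suppose first that $\vartheta G\ge64$. Let $V=\nu_a-\vartheta T$. Wald's identity gives $\E V^2=\vartheta(1-\vartheta)G\ge\vartheta G/2$. By the Burkholder--Rosenthal inequality \cite{Bu}, the fourth moment of a martingale is bounded, up to an absolute factor, by the second moment of its predictable quadratic variation plus the sum of the fourth moments of its increments. Thus
\[
\E V^4\lesssim\vartheta^2\E T^2+\vartheta G\lesssim(\vartheta G)^2.
\]
By the Paley--Zygmund and Markov inequalities, with probability bounded below we have both $|V|\ge\sqrt{\vartheta G}/2$ and $T\lesssim G$. On this event,
\[
|q-\vartheta|\ge\frac{|V|-2}{N+\sigma}\gtrsim\sqrt{\vartheta/G}.
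\]
Then (\ref{hel}) gives $D_N\gtrsim1/G$.

Now suppose that $\vartheta G<64$. If $N\lesssim G$ and $q\ge4\vartheta/3$, then $D_N\gtrsim q\gtrsim1/G$. So it suffices to find an event of probability bounded below on which either $N=0$ or these two conditions hold. Put $g=\max(1,\lfloor1/(2\sigma\vartheta)\rfloor)$, with $g=\infty$ if $\vartheta=0$.

If $g\ge2G$, take the event $T\le2G$. Its probability is at least $1/2$, and on it $q\ge1/(\sigma T)\ge2\vartheta$.

If $g<2G$, note that $1/(4\sigma)\le g\vartheta\le1/2$. The number $k=\lceil(6G+3\sigma)/g\rceil$ is bounded by a constant, and $kg\lesssim G$. Require that each of the first $k$ blocks of $g$ labels contain $a$, and that $T\le kg+2G$. The first requirement has probability at least $(1-e^{-1/(4\sigma)})^k$. Given the first $kg$ pairs, the second has probability at least $1/2$. On this event there are two cases with $N\ge1$.

If $N\le kg$, then $q\ge(N+1)/(g(N+\sigma))$. For $g>1$ this is at least $1/(g\sigma)\ge2\vartheta$. For $g=1$ it is at least $2/(\sigma+1)\ge4\vartheta/3$.

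If $N>kg$, then $q\ge k/(kg+2G+\sigma)\ge3/(4g)\ge3\vartheta/2$. This proves (\ref{anti}).

\emph{Step 3: small samples.} Let $L$ be an independent copy of $L_1$. Then
\[
\E D_N=\sum_{n\ge0}\E[D_n;\ t-L<S_n\le t].
\]
Applying (\ref{anti}) to pairs with all lengths equal to $1$ gives $\PP\{D_n\ge c/(n+1)\}\ge c$ for every $n\ge1$. Condition on $L$, and let
\[
4G(t-L)/c\le n\le cG/4.
\]
By (\ref{ren}) and Markov's inequality, each of the events $S_n>t$ and $S_n\le t-L$ has probability at most $c/4$. The $n$-th term is therefore at least $c^2/(2(n+1))$. Summing over these $n$ gives
\begin{equation}\label{small}
\E D_N\gtrsim\E\ln^+\frac{c^2G}{32\,G(t-L)}.
\end{equation}

\emph{Step 4: an upper bound for $W$.} With $M$ running over $1,2,4,\ldots$,
\[
W\le\frac1G+\sum_{M<2G}\frac2M\,\PP\{S_M>t\}.
\]
We bound the probability by the argument of Hoffmann-J\o rgensen \cite{HJ}. If $S_M>t$ and no summand exceeds $t/2$, then the sum passes the level $t/4$, and the later summands add more than $t/4$. By (\ref{ren}) and $G\le4G(t/4)$, this has probability at most $(4M/G)^2$. In the remaining case, condition on a summand that exceeds $t/2$ and use (\ref{ren}) again. This gives
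\[
\PP\{S_M>t\}\le\frac{16M^2}{G^2}+M\,\E\Big[\min\Big\{1,\frac M{G(t-L)}\Big\};\ L>t/2\Big].
\]
Also $\PP\{L>t/2\}\le1/G(t/2)\le2/G$. Summation over $M$ yields
\begin{equation}\label{W}
W\lesssim\frac1G+\E\Big[\ln\frac G{G(t-L)};\ L>t/2\Big].
\end{equation}
Inserting the factor $c^2/32$ in the logarithm changes the right side by $O(1/G)$. So (\ref{anti}), (\ref{small}) and (\ref{W}) imply
\begin{equation}\label{low}
W\lesssim\E D_N+\varepsilon.
\end{equation}

\emph{Step 5: the empty sample.} We have $\varepsilon=\PP\{L>t\}$ and $\PP\{N=1\}\ge\varepsilon(1-\varepsilon)$. Laplace's predictions from no labels and from one label are a constant distance apart. By Pinsker's inequality, $D_0+D_1\gtrsim1$ for every value of $Y_1$. Hence
\[
\E D_N\gtrsim\varepsilon(1-\varepsilon).
\]

Suppose $\varepsilon\le1/2$. Then $\varepsilon\lesssim\E D_N$, so Step 1 and (\ref{low}) give $\E D_N\asymp W$. The right side of (\ref{two}) also has the order of $W$, because $\varepsilon\le2\PP\{N=1\}$ and $D_0\le\ln\sigma$.

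Suppose $\varepsilon>1/2$. Then $\E[1/N;N\ge1]\asymp1-\varepsilon\lesssim\E D_N$, and clearly $\varepsilon D_0\le\E D_N$. In the other direction, $D_n\le\ln(n+\sigma)$ and $\PP\{N=n\}\le(1-\varepsilon)2^{1-n}$ for $n\ge1$. So $\E[D_N;N\ge1]\lesssim1-\varepsilon$. This proves (\ref{two}), and with it Theorem 2. \hfill$\square$

\medskip
For Corollary 2, note that $G=G_z$ and $e_z(u)=\pi_z\PP\{L>u\}$. Wald's identity gives $t+1\le G\,\E L$, and Kac's recurrence formula gives $\pi_z\E L\le1$. Hence $\pi_z/G\le\min\{\pi_z,1/(t+1)\}$. The upper bound now follows from Step 1 and (\ref{W}). The lower bound follows from (\ref{small}), restricted to the event $L>t$. \hfill$\square$

\bigskip
\emph{Proof of Theorem 3.} Suppose there are $\nu$ ones among $n$ letters. Call the pair $(n,\nu)$ \emph{special} if $n/4\le\nu\le3n/4$ and $n+\nu$ is a power of $4$. Let $\gamma$ give the letter $1$ the probability $(\nu+1)/(n+2)+\delta_n$ at special pairs, and $(\nu+1)/(n+2)$ elsewhere.

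For each $n$, at most one $\nu$ is special. For an i.i.d.\ source with parameter $\vartheta$, Stirling's formula and Pinsker's inequality bound the probability of this value by $O(n^{-1/2})\exp(-2n(\vartheta-\nu/n)^2)$. The prediction at a special pair lies in $[1/4,7/8]$. So its divergence is $O((\vartheta-\nu/n)^2+n^{-2}+\delta_n^2)$. The product of these bounds is $O(n^{-3/2}+\delta_n^2n^{-1/2})$, uniformly in $\vartheta$. This proves (a).

For the chain of Section 3, let $t\to\infty$ along powers of $4$. Let $(n,\nu)$ be the counts in the context $0$. Then $n/t\to2/3$ in probability. The martingale $\nu-n/2$ has variance at most $t/4$. The event $x_0=x_t=0$ has probability tending to $4/9$, and on it $n+\nu=t$.

So, with probability tending to $4/9$, this event occurs, the pair is special, and the prediction exceeds $1/2$ by at least $\delta_t/2$. Here we used $\delta_n\ge\delta_t$ and $\sqrt t\,\delta_t\to\infty$. Pinsker's inequality gives $r^t\ge(2/9-o(1))\delta_t^2$. \hfill$\square$

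\bigskip
\emph{Proof of Theorem 5.} Let $Q$ be the size of the code alphabet. By Theorem 1, (\ref{Lup}) and concavity,
\begin{equation}\label{inf}
r^t(p\|P_\beta)\le C_\beta\Big(b+(Q-1)\sum_z\frac{\ln(1+t\pi_z)}t\Big).
\end{equation}
Moreover, $\sum_z\pi_z=\sum_\lambda\PP\{x_1\in A_\lambda\}\le\E|c(x_1)|<\infty$.

In case (a), $b=0$. Each term of the sum in (\ref{inf}) is at most $\pi_z$ and tends to zero. Dominated convergence gives the result.

In case (b), the entropy $H(x_1)\le\E|c(x_1)|\ln Q$ is finite. The $\sigma$-fields generated by the rules $f_m$ increase to the whole past. Therefore
\[
b=H(x_1|s_1)-H(x_1|x_0,x_{-1},\ldots)\to0.
\]
There are at most $R=(m+1)^m=o(t)$ contexts. By concavity, the sum in (\ref{inf}) is at most
\[
\sum_\lambda\frac Rt\ln\Big(1+\frac tR\,\PP\{x_1\in A_\lambda\}\Big).
\]
Each term is at most $\PP\{x_1\in A_\lambda\}$ and tends to zero. Dominated convergence completes the proof. \hfill$\square$

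\end{document}
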